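\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gac}{\tilde{\lambda}(\mathbf{L})}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Quantized Residue Iteration with Application to One-Bit Connectivity Estimation of Strongly Connected Asymmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed estimation of the generalized algebraic connectivity (GAC) of a weighted directed network over links of finite capacity is studied. The network is synchronous and strongly connected, and its nodes have private random bits. An upper bound on the weighted in-degrees is known, and errors are measured relative to it. Nothing is assumed about the spectrum, and no eigenvector is known. Given a bound $N$ on the number $n$ of nodes, an algorithm in which each node broadcasts one bit per round finds the GAC to accuracy $\epsilon$ within $17N^2\lceil\log_2(5N/\epsilon)\rceil$ rounds, with failure probability at most $\epsilon^N$. Without a bound on $n$, a variant converges almost surely, and its error after $t$ rounds is eventually $O(n)\exp(-\Omega(t/(n\log n)^2))$. Conversely, for real weights, $n\ge100$ and $\epsilon\le n^{-16}$, every algorithm with failure probability at most $2^{-n}$ needs $\Omega(n^2\log(1/\epsilon))$ one-bit rounds. For known $n\geq 100$, the best worst-case rate of convergence in probability is therefore $\exp(-\Theta(t/n^2))$.
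\end{abstract}

\section{Introduction}

The speed at which the nodes of an ad-hoc network reach agreement is governed by the spectrum of its Laplacian matrix. When the links are directed, the relevant quantity is the smallest real part of a nonzero Laplacian eigenvalue, called the \emph{generalized algebraic connectivity} (GAC) \cite{Asadi16,Asadi20}. No single node knows the Laplacian, so the GAC has to be found by exchanging messages.

Several distributed estimators are available. The power iteration of \cite{LiQu} uses the left null eigenvector of the Laplacian. The methods of \cite{Asadi20,Spong,Gusrialdi} use messages whose length grows with the network size $n$. Asadi, Khosravi, Mosalli, Blouin and Aghdam \cite{GPI} introduced the generalized power iteration (GPI), whose messages consist of a fixed number of scalars. Their main result \cite[Theorem~2]{GPI} states that the estimate of every node converges to the GAC. It assumes strong connectivity, prior knowledge of the left null eigenvector, a simple dominant eigenvalue or conjugate pair, and a nondegenerate initial state. The scalars are transmitted exactly, and no bound uniform over networks is given on the number of rounds.

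With exact real messages, the spectrum of a digraph can even be computed in finitely many steps, as shown by Charalambous, Rabbat, Johansson and Hadjicostis \cite{Charalambous}. Finite-time methods rest on the linear recurrence satisfied by local observations \cite{Wiedemann,Sundaram}. Identifying such a recurrence is ill-conditioned, and error bounds such as \cite{Moitra,Katz} depend on the separation of its roots. Bits are counted by Maus and de~Vos \cite{Maus}, who approximate the second eigenvalue of the normalized Laplacian to additive error $\epsilon$ in $O(\epsilon^{-1}\log^2n+\epsilon^{-2}\log n)$ rounds of the CONGEST model. Their result is for undirected graphs. Lower bounds for distributed linear algebra such as \cite{LSWW,VWW} count the total communication among parties holding dense matrices, rather than the traffic on one link of the network that the matrix describes.

A different estimator, called \emph{quantized residue iteration} (QRI), is developed in this article. It strengthens the guarantee of \cite[Theorem~2]{GPI} in three respects.
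\begin{enumerate}
\item Of the four hypotheses above, only strong connectivity is retained. Repeated eigenvalues, Jordan blocks and ties between real parts are allowed. As in \cite{GPI}, the network is synchronous, a step size is known, and the initial state is drawn at random.
\item Each message is a single bit, and the error bounds do not depend on the spectrum. Given $N\ge n$, accuracy $\epsilon$ is reached in $O(N^2\log(N/\epsilon))$ rounds with failure probability at most $\epsilon^N$ (Theorem~\ref{th:main}). Without such a bound, the estimates converge exponentially, almost surely (Theorem~\ref{th:any}).
\item For known $n\ge100$, real weights, $\epsilon\le n^{-16}$ and failure probability between $\epsilon^n$ and $2^{-n}$, this number of rounds is optimal up to a constant factor among all algorithms (Theorem~\ref{th:low}). The optimal worst-case exponent of convergence in probability follows (Corollary~\ref{cor}).
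\end{enumerate}
To our knowledge, neither the upper nor the lower bound was previously available. For constant failure probability, the lower bound proved here is smaller than the upper bound by a factor of order $n$.

Several ingredients are borrowed. The recurrence fit goes back to Prony and is the idea behind \cite{Charalambous,Wiedemann,Sundaram}. Locating eigenvalues by contour integrals of a scalar resolvent is familiar from \cite{Sakurai}, and the adaptation to unknown $n$ is Lepski's method \cite{Lepski}. The lower bound uses two-party simulation across a cut as in \cite{FHW}, the generalized discrepancy method \cite{Klauck,Sherstov}, and two-fold lifts of signed graphs \cite{Bilu}. Its hard problem extends the point--halfspace problem of Hatami, Hosseini and Lovett \cite{HHL} from numbers to polynomials. The new steps are a residue test that needs no separation of eigenvalues, a discrepancy bound for products of polynomials, and the encoding of these products in the GAC across a cut of constant size.

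Sections~\ref{s:pre} and~\ref{s:prob} fix the notation and the model. The algorithm is described in Section~\ref{s:alg} and analyzed in Section~\ref{s:proof}, and Section~\ref{s:any} removes the bound on $n$. The lower bound is proved in Section~\ref{s:low}. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:con}.

\section{Preliminaries}\label{s:pre}

\subsection{Symbols and Notation}
Let $\mathbb N_n=\{1,\dots,n\}$. The all-one vector is $\mb 1$, the imaginary unit is $\ii$, and $x^i$ is the entry of $\mb x$ held by node $i$. For a polynomial $q(z)=\sum_lq_lz^l$, put $\|q\|_1=\sum_l|q_l|$. This norm is submultiplicative. Landau's inequality implies that the roots $\zeta$ of a monic $q$ satisfy $\prod_\zeta\max\{1,|\zeta|\}\le\|q\|_1$. The Fourier transform is $\widehat f(\xi)=\int f(\mb z)\exp(-2\pi\ii\,\xi^\tr\mb z)\,d\mb z$.

\subsection{Spectral Projection}
The residue of $(z\mb I-\mb A)^{-1}$ at an eigenvalue of $\mb A$ is the spectral projector onto the corresponding generalized eigenspace. For $\gamma\in\mathbb R$, let $\mb\Pi_\gamma$ be the sum of these projectors over the eigenvalues with real part greater than $\gamma$. It is real when $\mb A$ is real.

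\subsection{Graph Theory}
Consider a digraph on $\cV=\mathbb N_n$, $n\ge2$. A link from $j$ to $i\neq j$ has a real weight $w_{ij}>0$, and $w_{ij}=0$ in the absence of a link. The Laplacian $\mb L$ has off-diagonal entries $-w_{ij}$ and zero row sums. Put $\Delta=\max_i\sum_{j\ne i}w_{ij}$.

\begin{definition}[\cite{Asadi16}]
The GAC $\gac$ of a strongly connected digraph is the minimum of $\Re(\lambda)$ over the nonzero eigenvalues $\lambda$ of $\mb L$.
\end{definition}

For $0<\delta\le1/\Delta$, the matrix $\mb A=\mb I-\delta\mb L$ is row-stochastic and irreducible. By the Perron--Frobenius theorem, its eigenvalue $1$ is simple, and its other eigenvalues $\mu_1,\dots,\mu_{n-1}$ lie in the closed unit disc. Hence
\begin{equation}\label{mu}
\gac=\frac{1-\mu}{\delta},\qquad \mu:=\max_l\Re(\mu_l)\in[-1,1).
\end{equation}

\section{Problem Statement}\label{s:prob}

The network operates in synchronous rounds from a common starting time. In each round, every node broadcasts one $b$-bit word to its out-neighbors, with $b=1$ unless stated otherwise. A node can tell its incoming links apart, knows their weights, and has private random bits. It needs neither an identifier nor its out-degree. Local computation is not charged, and local rules are measurable.

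\begin{assumption}\label{as}
The digraph is strongly connected, and all nodes know a common $\delta\in(0,1/\Delta]$.
\end{assumption}

Such a step size is also an input of the GPI algorithm. An estimate is \emph{$\epsilon$-accurate} if it differs from $\gac$ by at most $\epsilon/\delta$. The objective is to give every node such an estimate in few rounds. There are three challenges:
\begin{enumerate}
\item the eigenvalue $1$ of $\mb A$ must be removed without its left eigenvector, although other eigenvalues may be arbitrarily close to it;
\item any number of eigenvalues, possibly defective, may attain the maximum in \eqref{mu}; and
\item a recurrence fitted to rounded data may have spurious roots far to the right of the true ones.
\end{enumerate}

\section{Quantized Residue Iteration Algorithm}\label{s:alg}

\subsection{Addressing the Challenges of Section~\ref{s:prob}}

The nodes run a short consensus iteration and record the difference of the states across each incoming link. Taking differences removes the eigenvalue $1$. Each node then fits a rational function to each recorded sequence. The individual poles and residues of this function are unreliable. However, the \emph{sum} of its residues over a half-plane is accurate whenever the boundary line stays away from the true and fitted poles. This sum is negligible to the right of $\mu$. On at least one link it is, with high probability, not negligible to the left of $\mu$.

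\subsection{Description of the QRI Algorithm}

The parameters are integers $N\ge2$ and $s$ with $2^s\ge5N$. Put
\begin{equation}
\rho=2^{-s},\qquad p=8Ns,\qquad \theta=\rho^{3N},\qquad \nu=4N2^{-p}.
\end{equation}
Node $i$ draws $x_0^i$ uniformly from $\mathcal Q=\{0,2^{-p},\dots,1-2^{-p}\}$. For $0\le k\le2N-2$, it chooses $x^i_{k+1}\in\mathcal Q$ with
\begin{equation}\label{iter}
\Big|x^i_{k+1}-x^i_k-\delta\sum_{j\neq i}w_{ij}(x_k^j-x_k^i)\Big|\le2^{-p}.
\end{equation}
For a link from $j$ to $i$, node $i$ records $y_k=x_k^i-x_k^j$ for $0\le k<2N$. By linear programming, it finds a real monic polynomial $q$ of degree $N$ such that
\begin{equation}\label{lp}
\|q\|_1\le2^N,\qquad\Big|\sum_{l=0}^Nq_ly_{k+l}\Big|\le2^N\nu\quad(0\le k<N).
\end{equation}
Any solution may be used. The node then forms
\begin{equation}\label{hS}
h(z)=\sum_{m=0}^{N-1}z^m\sum_{l=m+1}^Nq_ly_{l-m-1},\qquad
S(\gamma)=\sum_{\Re(\zeta)>\gamma}\operatorname{Res}_{\zeta}\frac hq .
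\end{equation}
The \emph{score} of the link is the largest multiple $\gamma$ of $\rho$ in $[-2,1]$ such that
\begin{equation}\label{test}
|S(\gamma)|>\theta\quad\text{and}\quad|\gamma-\Re(\zeta)|\ge\rho\ \text{ for every root $\zeta$ of $q$}.
\end{equation}
The score is $-2$ if there is no such $\gamma$ or if \eqref{lp} is infeasible. Since \eqref{lp} has rational data, $q$ can be taken rational, and \eqref{test} then consists of comparisons of algebraic numbers.

\begin{algorithm}[h]
\caption{QRI algorithm at node $i$.}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs: $N$, $s$, $\delta$ and the weights of the incoming links.
\STATE Generate $x^i_0,\dots,x^i_{2N-1}$ by \eqref{iter}, broadcasting each as $p$ bits.
\STATE Compute the score of every incoming link by \eqref{lp}--\eqref{test}, and let $m^i$ be the largest score.
\STATE Repeat $N-1$ times: broadcast $m^i$ as $s+2$ bits, and replace it by the maximum of itself and the values received.
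\STATE Output: $\tilde\lambda^i=(1-m^i)/\delta$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Proof of QRI Algorithm}\label{s:proof}

Let $N\ge n$. Fix a link from $j$ to $i$, and define $\mb c$ by $\mb c^\tr\mb x=x^i-x^j$. The exact counterparts of $y_k$, $h/q$ and $S$ are
\[
y_k^*=\mb c^\tr\mb A^k\mb x_0,\qquad
r(z)=\mb c^\tr(z\mb I-\mb A)^{-1}\mb x_0=\sum_{k\ge0}y_k^*z^{-k-1},\qquad
S^*(\gamma)=\mb c^\tr\mb\Pi_\gamma\mb x_0 .
\]
Thus $S^*(\gamma)$ is the sum of the residues of $r$ in $\Re(z)>\gamma$. Define
\[
\chi(z)=(z+1)^{N-n+1}\prod_{l=1}^{n-1}(z-\mu_l).
\]
Its roots have modulus at most $1$ and real part at most $\mu$, and $\|\chi\|_1\le2^N$. The row vectors with zero sum form an $\mb A$-invariant space, on which $\mb A$ has the eigenvalues $\mu_1,\dots,\mu_{n-1}$. The Cayley--Hamilton theorem gives $\mb c^\tr\chi(\mb A)=0$. Therefore $\sum_l\chi_ly^*_{k+l}=0$ for all $k\geq0$, and $\chi r$ is a polynomial. In particular,
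\begin{equation}\label{zero}
S^*(\gamma)=0\qquad\text{for }\gamma\ge\mu .
\end{equation}

\begin{lemma}\label{l:res}
Problem \eqref{lp} is feasible. If $q$ is any solution and the line $\Re(z)=\gamma$ has distance at least $\rho$ from every root of $\chi q$, then $|S(\gamma)-S^*(\gamma)|\le\theta$.
\end{lemma}

\begin{IEEEproof}
Since $\mb A$ is stochastic, \eqref{iter} gives $\|\mb x_k-\mb A^k\mb x_0\|_\infty\le k2^{-p}$. Hence $y_0=y_0^*$ and $|y_k-y_k^*|\le\nu$ for $k<2N$. It follows that $\chi$ satisfies \eqref{lp}.

Consider the expansion of $qr-h$ at infinity. By \eqref{hS}, the coefficients of $z^0,\dots,z^{N-1}$ have modulus at most $2^N\nu$, and that of $z^{N-1}$ equals $y_0^*-y_0=0$. For $0\le k<N$, the coefficient of $z^{-k-1}$ is $\sum_lq_ly^*_{k+l}$, of modulus at most $2^{N+1}\nu$ by \eqref{lp}. The product $\Phi=\chi(qr-h)$ is a polynomial, and the terms of $qr-h$ of order below $z^{-N}$ do not contribute to its coefficients. Thus
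\[
\deg\Phi\le2N-2,\qquad\|\Phi\|_1\le3N4^N\nu .
\]
For $z$ on the line and a root $\zeta$ of $\chi q$,
\[
1+|z|\le1+|\zeta|+|z-\zeta|\le(2+|\zeta|)\,|z-\zeta|/\rho .
\]
By Landau's inequality, the product of $2+|\zeta|$ over the $2N$ roots is at most $3^{2N}2^N$. Consequently, on the line,
\[
\Big|r(z)-\frac{h(z)}{q(z)}\Big|=\frac{|\Phi(z)|}{|\chi(z)q(z)|}\le\frac{3N\,72^N\nu\rho^{-2N}}{(1+|z|)^2}.
\]
The function $r-h/q$ is $O(|z|^{-2})$ at infinity. Its residue sum over $\Re(z)>\gamma$ therefore equals, up to sign, its integral along the line divided by $2\pi\ii$. This yields
\[
|S(\gamma)-S^*(\gamma)|\le\tfrac3\pi N72^N\nu\rho^{-2N}\le4N^2\,72^N\rho^{6N}\le\rho^{4N-2}\le\theta,
\]
where $4N^2\le\rho^{-2}$, $72\le\rho^{-2}$ and $N\ge2$ were used.
\end{IEEEproof}

\begin{lemma}\label{l:sig}
There is a link, depending only on $\mb A$, for which the following holds with probability at least $1-\rho^N$: $|S^*(\gamma)|>2\theta$ for all $\gamma<\mu$.
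\end{lemma}

\begin{IEEEproof}
Let $\mb v$ be an eigenvector for some $\mu_l$ with $\Re(\mu_l)=\mu$. It is not a multiple of $\mb 1$. Choose the link that maximizes $|\mb c^\tr\mb v|$, and put $\mb v'=\mb v-v^1\mb 1$. By connectivity, $0<\|\mb v'\|_\infty\le(n-1)|\mb c^\tr\mb v'|$. For $\gamma<\mu$, the projector $\mb\Pi_\gamma$ fixes both $\mb v$ and $\mb 1$, so $\mb c^\tr\mb\Pi_\gamma\mb v'=\mb c^\tr\mb v'$. Hence the real row vector $\mb c^\tr\mb\Pi_\gamma$ has $\ell_1$-norm at least $1/(n-1)$, and one of its entries has modulus at least $N^{-2}$.

Condition on all entries of $\mb x_0$ except the corresponding one. The event $|S^*(\gamma)|\le2\theta$ confines that entry to an interval of length at most $4\theta N^2$. Its probability is at most $4\theta N^2+2^{-p}\le5N^2\theta$. There are fewer than $N$ distinct projectors $\mb\Pi_\gamma$ with $\gamma<\mu$, and $5N^3\theta\le\rho^{3N-3}\le\rho^N$.
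\end{IEEEproof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $N\ge n$ and $2^s\ge5N$. Algorithm~\ref{alg} ends within $17N^2s$ one-bit rounds, and all nodes return the same value. With probability at least $1-2^{-sN}$,
\[
|\tilde\lambda^i-\gac|\le5N2^{-s}/\delta\qquad\forall\,i\in\cV .
\]
In particular, for $0<\epsilon\le1$, the choice $s=\lceil\log_2(5N/\epsilon)\rceil$ gives $\epsilon$-accurate estimates with failure probability at most $(\epsilon/(5N))^N$. With $b$-bit words, $17N^2s/b+3N$ rounds suffice.
\end{theorem}

\begin{IEEEproof}
Each node broadcasts $2Np+(N-1)(s+2)\le17N^2s$ bits, in fewer than $3N$ blocks. This gives both round counts. The diameter is at most $N-1$, so every node ends with the largest score $m$ in the network.

Suppose that $\gamma\ge\mu+\rho$ satisfies the second condition in \eqref{test} on some link. Then Lemma~\ref{l:res} applies, and \eqref{zero} gives $|S(\gamma)|\le\theta$. Thus $m<\mu+\rho$ for every $\mb x_0$.

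Now take the link of Lemma~\ref{l:sig}, and suppose that the event of that lemma occurs. The interval $[\mu-(4N+1)\rho,\mu)$ lies in $[-2,1]$ and contains $4N+1$ multiples of $\rho$. The real part of each of the $2N$ roots of $\chi q$ is at distance less than $\rho$ from at most two of them. Some multiple $\gamma$ therefore satisfies the hypothesis of Lemma~\ref{l:res}, and $|S(\gamma)|>2\theta-\theta=\theta$. Hence $m\ge\mu-5N\rho$. The claim follows from \eqref{mu}.
\end{IEEEproof}

\begin{remark}
The nodes do more local work than in \cite{GPI}. For each incoming link, a node stores $2N$ samples, solves a linear program and computes a partial fraction expansion.
\end{remark}

\section{Implementation and Convergence for Unknown Network Size}\label{s:any}

The GPI algorithm needs no bound on $n$. The same is achieved here by trying several bounds and retaining the most accurate answer that is consistent with all larger bounds. Time is divided into epochs $k=1,2,\dots$ of $28\cdot2^k$ rounds. Put $s_{k,l}=\lfloor2^k/(l^24^l)\rfloor$. The integers $l\ge1$ with $2^{s_{k,l}}\ge5\cdot2^l$ form an initial segment $\{1,\dots,l_k\}$, which may be empty. If it is empty, the epoch is idle. Otherwise, the nodes execute Algorithm~\ref{alg2}. The runs fit in the epoch because $\sum_l17\cdot4^ls_{k,l}\le17\cdot2^k\pi^2/6\le28\cdot2^k$.

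\begin{algorithm}[h]
\caption{Epoch $k$ of the size-free QRI algorithm at node $i$.}\label{alg2}
\begin{algorithmic}[1]
\STATE For $l=1,\dots,l_k$, run Algorithm~\ref{alg} with $N=2^l$ and $s=s_{k,l}$. Let $\mathcal J_l$ be the closed interval of radius $5N2^{-s}$ about the resulting $m^i$.
\STATE Find the smallest $l$ for which $\mathcal J_l\cap\dots\cap\mathcal J_{l_k}$ is nonempty, and let $m$ be the midpoint of this intersection.
\STATE Replace the current estimate by $(1-m)/\delta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:any}
Let Assumption~\ref{as} hold, and let $\tilde\lambda^i_t$ be the estimate of node $i$ after $t$ one-bit rounds of the size-free algorithm. Almost surely, for all sufficiently large $t$,
\[
|\tilde\lambda^i_t-\gac|\le\frac{40n}{\delta}\,2^{-t/(448\,n^2\log_2^2(2n))}\qquad\forall\,i\in\cV .
\]
\end{theorem}

\begin{IEEEproof}
Put $l^*=\lceil\log_2n\rceil$. Then $l_k\ge l^*$ for large $k$. For $l\le l_k$, the inequality $s_{k,l}\ge1$ implies $l2^l\le2^{k/2}$, $l\le k/2$ and $s_{k,l}\ge2^{k-1}/(l^24^l)$. Hence $2^ls_{k,l}\ge2^{k/2}/k$. By Theorem~\ref{th:main}, the probability that some run with $l\ge l^*$ fails in epoch $k$ is at most $k2^{-2^{k/2}/k}$. This is summable in $k$.

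By the Borel--Cantelli lemma, almost surely $\mu\in\mathcal J_{l^*}\cap\dots\cap\mathcal J_{l_k}$ at every node in all late epochs. The index chosen in line~2 is then at most $l^*$. Thus $m\in\mathcal J_{l^*}$, and
\[
|m-\mu|\le10\cdot2^{l^*}2^{-s_{k,l^*}}\le40n\,2^{-2^k/(4n^2\log_2^2(2n))}.
\]
If $k$ is the last epoch completed by round $t$, then $t<112\cdot2^k$, which proves the bound.
\end{IEEEproof}

\section{Optimality Proof of QRI Algorithm}\label{s:low}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $n\ge100$, $0<\epsilon\le n^{-16}$, $0<\eta\le1/8$ and $\delta=1$. Suppose that an algorithm runs for $t$ rounds with $b$-bit words. Suppose also that, on every strongly connected $n$-node digraph with real weights and $\Delta\le1$, the output of each node is $\epsilon$-accurate with probability at least $1-\eta$. Then
\[
b\,t\ \ge\ c\,n\,\min\{n,\log_2(1/\eta)\}\,\log_2(1/\epsilon).
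\]
This remains true if the nodes have identifiers and shared randomness, know the unweighted digraph and the left null eigenvector of $\mb L$, and may send a separate word over each link in each direction.
\end{theorem}

The proof constructs a network whose two halves hold polynomials. Its GAC tests $K$ sign conditions on a bilinear combination of these polynomials, and only $64$ links join the halves. The following parameters are fixed throughout:
\begin{gather*}
d=\lfloor n/10\rfloor,\qquad K=\min\{\lfloor d/4\rfloor,\lfloor\log_2(1/\eta)\rfloor-2\},\qquad J=d+2K-1,\\
G=\epsilon^{-1/2},\qquad\sigma=G^{-d},\qquad\tau=n^{-5},\qquad\Gamma=36K^2,\qquad R=2K\Gamma .
\end{gather*}
Note that $1\le K\le n/40$, $J\le0.15n$ and $G\ge n^8$. The symbols $\mb x$, $\mb y$ and $r$ take new meanings in this section.

\subsection{A Two-Party Stability Problem}

Let $F(w)=\prod_{j=1}^J(1+w/j)$, and put $\beta_j=(-j)^d/F'(-j)$ for $j\in\mathbb N_J$. Then $|\beta_j|=j^{d+1}\binom Jj\ge1$.

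Choose $\cI\subset\mathbb N_J$ of size $2K-1$ to maximize the absolute determinant of the rows $\beta_j(1,-j,\dots,(-j)^{2K-2})$, $j\in\cI$. By Cramer's rule, every polynomial $E$ of degree at most $2K-2$ satisfies
\begin{equation}\label{fek}
|\beta_lE(-l)|\le\sum_{j\in\cI}|\beta_jE(-j)|\qquad(l\in\mathbb N_J).
\end{equation}
Next, among the rows $|\beta_j|^{1/2}(1,-j,\dots,(-j)^{K-1})$, $j\in\cI$, choose $K$ rows of maximal absolute determinant, and let $\cC\subseteq\cI$ be their index set. For $j\in\cI$, let $\mb v_j\in\mathbb R^{\cC}$ be the coordinate vector of row $j$ in this basis. By maximality, the entries of the $\mb v_j$ and the determinant of any $K$ of these vectors have modulus at most $1$.

The first party holds $\mb x=(\mb x_1,\mb x_2,\mb x_3)$, with $\mb x_a\in[0,1]^{\cC}$, and also $\mb z\in[-4K^2,4K^2]^{\cI}$. The second holds $\mb y=(\mb y_1,\mb y_2,\mb y_3)$, with $\mb y_a\in[0,1]^{\cC}$. Define polynomials $X_a,Y_a$ of degree less than $K$, and $Z$ of degree at most $2K-2$, by
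\[
|\beta_j|^{1/2}X_a(-j)=x_{a,j},\quad|\beta_j|^{1/2}Y_a(-j)=y_{a,j}\quad(j\in\cC),\qquad\beta_jZ(-j)=z_j\quad(j\in\cI).
\]
A Lagrange basis polynomial on $m$ of the integers $-1,\dots,-J$ has coefficients of modulus at most $(J+1)^{m-1}$. Hence the coefficients of these polynomials satisfy
\begin{equation}\label{coef}
|X_{a,k}|,\ |Y_{a,k}|\le n^K,\qquad|Z_k|\le n^{2K+1}.
\end{equation}
Put $E=(Z-\sum_aX_aY_a)/\sigma$ and $e_j=\beta_jE(-j)$ for $j\in\mathbb N_J$. The vector $\mb e=(e_j)_{j\in\cI}$ satisfies
\begin{equation}\label{B}
\mb z=\mb B(\mb x,\mb y)+\sigma\mb e,\qquad B_j(\mb x,\mb y)=\operatorname{sgn}(\beta_j)\sum_{a=1}^3(\mb v_j^\tr\mb x_a)(\mb v_j^\tr\mb y_a),
\end{equation}
and $|B_j|\le3K^2$. An input with $\mb e\in[-\Gamma,\Gamma]^{\cI}$ is called \emph{stable} if $e_j\ge0$ for all $j\in\cC$, and \emph{unstable} if $e_j\le-1$ for some $j\in\cC$.

Set $r_j=\tau e_j$ for $j\in\cC$ and $r_j=\tau(R+e_j)$ for $j\in\mathbb N_J\setminus\cC$. Define the polynomial
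\begin{equation}\label{P}
P(u)=F(u^2)\Big[1+\sum_{j=1}^J\frac{r_ju}{u^2+j}\Big].
\end{equation}

\begin{lemma}\label{l:root}
For a stable input, $P$ has no root with positive real part. For an unstable input, $P$ has a root $u$ with $\Re(1/u)\ge\tau/(16J)$.
\end{lemma}

\begin{IEEEproof}
In both cases, \eqref{fek} gives $|e_j|\le R$ for all $j$. Thus $r_j\ge0$ for $j\notin\cC$, and
\[
\max_j|r_j|\le2\tau R=144K^3n^{-5}\le1/(32J^{3/2}).
\]
For a stable input, every $r_j$ is nonnegative. If $\Re(u)>0$, then $u/(u^2+j)=1/(u+j/u)$ has positive real part, and $F(u^2)\ne0$. Hence $P(u)\ne0$.

For an unstable input, choose $j$ with $r_j\le-\tau$, and put $u_0=\ii\sqrt j$. The bracket in \eqref{P} equals $1+r_j/(2(u-u_0))+U(u)$, where $U$ is the sum of the other $2J-1$ fractions $r_l/(2(u\pm\ii\sqrt l))$. Distinct points $\pm\ii\sqrt l$ are at least $1/(2\sqrt J)$ apart. On the closed disc with center $u_0+|r_j|/2$ and radius $|r_j|/4$, one has $0<|u-u_0|\le|r_j|\le1/(4\sqrt J)$. Hence $|U|\le4J^{3/2}\max_l|r_l|\le1/8$ there. The bracket multiplied by $u-u_0$ is
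\[
(u-u_0-|r_j|/2)+(u-u_0)U(u).
\]
On the boundary, the first term has modulus $|r_j|/4$ and the second has modulus at most $|r_j|/8$. Rouch\'e's theorem gives a root of $P$ in the disc. It satisfies $\Re(u)\ge\tau/4$ and $|u|^2\le4J$.
\end{IEEEproof}

\subsection{Realization by a Network}

\begin{lemma}\label{l:net}
There is a fixed strongly connected digraph on $n$ nodes, split into two parts joined by $64$ links, to which every input assigns positive weights with $\Delta\le1$ such that the following hold.
\begin{enumerate}
\item The weights inside each part depend only on the input of the corresponding party. The other weights and the left null eigenvector of $\mb L$ are fixed.
\item $\gac\ge1$ for stable inputs, and $\gac<1-2\epsilon$ for unstable inputs.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: separating the inputs.} Since $\deg(w^dE)<J$, partial fractions give $w^dE(w)/F(w)=\sum_je_j/(w+j)$. Therefore
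\begin{align}
P(u)&=\bar P(u)-\frac\tau\sigma u^{2d+1}\sum_{a=1}^3X_a(u^2)Y_a(u^2),\label{split}\\
\bar P(u)&=F(u^2)+\tau R\sum_{j\notin\cC}\frac{uF(u^2)}{u^2+j}+\frac\tau\sigma u^{2d+1}Z(u^2).\nonumber
\end{align}
The polynomial $\bar P$ depends only on $\mb z$, has degree $2J$, and satisfies $\bar P(0)=1$. The coefficients of $w^k$ in $F(w)$ and in $F(w)/(w+j)$ are at most $J^k$, and $\tau R\le1$. So the first two terms of $\bar P$ contribute at most $J^\ell$ to its coefficient $\bar P_\ell$. The third contributes only for $\ell\ge2d+1$, and by \eqref{coef} its contribution has modulus at most $G^dn^{2K+1}\le G^{2d}$. Thus $|\bar P_\ell|\le G^\ell$.

\emph{Step 2: a signed graph.} Form an auxiliary digraph with the following edges and gains, where $a\in\{1,2,3\}$ and $0\le k<K$:
\begin{itemize}
\item paths $o_0\to\dots\to o_{2J-1}$, $\ f_a\to f_a'\to g_{a,0}\to\dots\to g_{a,2K-2}$ and $f_0\to f_0'\to o_0$, with unit gains;
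\item edges $o_{\ell-1}\to o_0$ with gain $-\bar P_\ell G^{-\ell}$, for $1\le\ell\le2J$;
\item edges $o_{2d-5+2k}\to f_a$ with gain $(\tau/\sigma)n^KX_{a,k}G^{-(2d+1+2k)}$;
\item edges $g_{a,2k}\to f_0$ with gain $n^{-K}Y_{a,k}G^{-2k}$.
\end{itemize}
By Step~1 and \eqref{coef}, all gains lie in $[-1,1]$. Let $\mb T$ be the matrix whose $(v,v')$ entry is the gain of $v'\to v$. Every cycle passes through $o_0$, so no two cycles are disjoint. The permutation expansion of the determinant gives
\[
\det(\mb I-Gu\mb T)=1-\sum_{\text{cycles}}(\text{product of gains})\,(Gu)^{\text{length}}.
\]
The cycle closed by $o_{\ell-1}\to o_0$ has length $\ell$. The cycle using $o_{2d-5+2k}\to f_a$ and $g_{a,2k'}\to f_0$ has length $2d+1+2k+2k'$. There are no other cycles. Comparison with \eqref{split} shows that
\begin{equation}\label{detT}
\det(\mb I-Gu\mb T)=P(u).
\end{equation}

\emph{Step 3: positive weights.} Represent each auxiliary vertex by two nodes, called its twins. This uses $4J+12K+10\le9d+6\le n$ nodes. Partition the $n$ nodes into four groups, and define a stochastic matrix $\mb M$ in which each row spreads weight $1/2$ evenly over each of two sets:
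\[
\begin{array}{c|l|l|l}
\text{group}&\text{members}&\text{first set}&\text{second set}\\\hline
\cV_1&\text{twins of all $o_\ell$ and of $f_1,f_2,f_3$; unused nodes}&\cV_1&\cV_2\\
\cV_2&\text{twins of }f_0'&\cV_3&\text{twins of }f_0\\
\cV_3&\text{twins of }f_1',f_2',f_3'&\text{twins of }f_1,f_2,f_3&\cV_2\\
\cV_4&\text{twins of all $g_{a,k}$ and of $f_0$}&\cV_3&\cV_4
\end{array}
\]
The digraph of $\mb M$ is strongly connected. Its parts $\cV_1\cup\cV_2$ and $\cV_3\cup\cV_4$ are joined by $2\cdot8+6\cdot8=64$ links. Rows in the same group are identical, so the nonzero eigenvalues of $\mb M$ are those of the quotient matrix
\begin{equation}\label{Q}
\mb Q=\frac12\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&1&0&0\\0&0&1&1\end{bmatrix}.
\end{equation}
Since $\mb Q^2=\mb 1\mb 1^\tr/4$, it follows that $\det(\mb I-\zeta\mb M)=1-\zeta$.

Let $\mb D$ have one column for each auxiliary vertex, with entries $1$ and $-1$ at its twins and zeros elsewhere. Then $\mb D^\tr\mb D=2\mb I$, $\mb D^\tr\mb 1=0$, $\mb M\mb D=0$ and $\mb D^\tr\mb M=0$. Put
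\[
\mb A=\mb M+\frac1{4n}\mb D\mb T\mb D^\tr,\qquad\mb L=\mb I-\mb A .
\]
The second term of $\mb A$ has zero row sums and entries of modulus at most $1/(4n)$. It is supported on the positive entries of $\mb M$, each of which is at least $1/(2n)$. Hence $\mb A$ is stochastic with the same support as $\mb M$, and $\mb L$ is a Laplacian with $\Delta\le1$. The gains that depend on $(\mb x,\mb z)$ lie within $\cV_1$, and those that depend on $\mb y$ lie within $\cV_4$. If $\mb w^\tr\mb M=\mb w^\tr$, then $\mb w^\tr\mb D=0$, so $\mb w^\tr\mb L=0$. This proves the first claim.

The two terms of $\mb A$ have zero product. Together with \eqref{detT}, this gives
\[
\det(\mb I-\zeta\mb A)=(1-\zeta)\det\Big(\mb I-\frac{\zeta}{2n}\mb T\Big)=(1-\zeta)\,P\Big(\frac\zeta{2nG}\Big).
\]
Thus the nonzero $\mu_l$ are the numbers $1/(2nGu)$ with $P(u)=0$. By Lemma~\ref{l:root}, $\mu\le0$ for stable inputs. For unstable inputs,
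\[
\mu\ge\frac{\tau}{32nJG}\ge\frac{\epsilon^{1/2}}{5n^7}\ge\frac{n\epsilon}5>2\epsilon .
\]
The second claim follows from \eqref{mu}.
\end{IEEEproof}

\subsection{A Discrepancy Bound}

The $2K-1$ coordinates of $\mb B$ share their variables, so the sign conditions are not independent instances of a smaller problem. They are treated together through a determinant. For $\xi\in\mathbb R^{\cI}$, put $\mb H(\xi)=\sum_{j\in\cI}\operatorname{sgn}(\beta_j)\xi_j\mb v_j\mb v_j^\tr$. Then $\xi^\tr\mb B(\mb x,\mb y)=\sum_a\mb x_a^\tr\mb H(\xi)\mb y_a$. By the Cauchy--Binet formula and the choice of $\cC$,
\begin{equation}\label{CB}
\det\mb H(\xi)=\sum_{\cS\subseteq\cI,\ |\cS|=K}c_{\cS}\prod_{j\in\cS}\xi_j,\qquad|c_{\cS}|\le1=|c_{\cC}| .
\end{equation}
For $j\in\cC$, let $\phi_j$ be the continuous function that equals $1$ on $[-1,0]$, vanishes outside $[-2,1]$, and is linear on the two remaining intervals. For $j\in\cI\setminus\cC$, let $\phi_j(e)=\Gamma^{-1}\max\{0,1-|e|/\Gamma\}$. Define
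\[
\phi(\mb e)=\prod_{j\in\cI}\phi_j(e_j),\qquad\psi=\sum_{|\cS|=K}c_{\cS}\,\partial_{\cS}\phi,
\]
where $\partial_{\cS}$ differentiates once in each coordinate of $\cS$. The function $\psi$ is bounded and supported in $[-\Gamma,\Gamma]^{\cI}$, and
\begin{equation}\label{hat}
\widehat\psi(\xi)=(2\pi\ii)^K\det\mb H(\xi)\,\widehat\phi(\xi).
\end{equation}
The next two lemmas show that $\psi$ correlates with every correct algorithm, but with no product set of inputs.

\begin{lemma}\label{l:cor}
Let $\alpha:[-\Gamma,\Gamma]^{\cI}\to[0,1]$ be measurable. Suppose that $\alpha\ge1-\eta$ where $\min_{j\in\cC}e_j\ge0$, and that $\alpha\le\eta$ where $\min_{j\in\cC}e_j\le-1$. Then $|\int\alpha\psi|\ge1/2$.
\end{lemma}

\begin{IEEEproof}
For $j\in\cC$, the derivative $\phi_j'$ equals $1$ on $(-2,-1)$, $-1$ on $(0,1)$ and $0$ elsewhere, and $\int\phi_j=2$. For $j\notin\cC$, $\int\phi_j=1$ and $\int|\phi_j'|=2/\Gamma$. The choice of $K$ gives $2^K\eta\le1/4$.

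The function $\partial_{\cC}\phi$ is supported on $2^K$ boxes, and has constant sign and unit mass on each. One has $\alpha\ge1-\eta$ on one box and $\alpha\le\eta$ on the others. Hence $|\int\alpha\,\partial_{\cC}\phi|\ge1-2^K\eta\ge3/4$.

Now let $|\cS\setminus\cC|=k\ge1$. The total mass of $|\partial_{\cS}\phi|$ is $2^K(2/\Gamma)^k$. Its mass on the set where $\min_{j\in\cC}e_j>-1$ is $2^k(2/\Gamma)^k$. Thus
\[
\Big|\int\alpha\,\partial_{\cS}\phi\Big|\le(2^k+2^K\eta)(2/\Gamma)^k\le2(4/\Gamma)^k .
\]
There are at most $K^{2k}$ such sets. By \eqref{CB}, all $\cS\ne\cC$ together contribute at most $2\sum_{k\ge1}9^{-k}=1/4$.
\end{IEEEproof}

\begin{lemma}\label{l:disc}
Let $\mathcal X$ and $\mathcal Y$ be measurable sets of inputs of the first and second party, respectively. Then
\[
\Big|\iiint 1_{\mathcal X}\big(\mb x,\mb B(\mb x,\mb y)+\sigma\mb e\big)\,1_{\mathcal Y}(\mb y)\,\psi(\mb e)\,d\mb e\,d\mb x\,d\mb y\Big|\le\epsilon^{K(d-1)/8}.
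\]
\end{lemma}

\begin{IEEEproof}
After the substitution \eqref{B}, the integral becomes $\int_{\mathcal X}\Lambda\,d\mb x\,d\mb z$, where
\[
\Lambda(\mb x,\mb z)=\sigma^{-(2K-1)}\int_{\mathcal Y}\psi\Big(\frac{\mb z-\mb B(\mb x,\mb y)}\sigma\Big)\,d\mb y .
\]
The Fourier transform of $\Lambda$ in $\mb z$, at the frequency $\xi/\sigma$, is
\[
\widehat\psi(\xi)\ \widehat{1_{\mathcal Y}}\big(\sigma^{-1}\mb H(\xi)\mb x_1,\ \sigma^{-1}\mb H(\xi)\mb x_2,\ \sigma^{-1}\mb H(\xi)\mb x_3\big).
\]
Put $\omega=\sigma^{-K}|\det\mb H(\xi)|$, which is positive for almost every $\xi$. Integrate the squared modulus of the second factor over $\mb x\in[0,1]^{3K}$. The result is at most $1$, because the factor has modulus at most $1$. It is also at most $\omega^{-3}$, by a change of variables and Plancherel's theorem. It is therefore at most $\omega^{-5/2}$. Plancherel's theorem in $\mb z$ and \eqref{hat} now give
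\begin{equation}\label{L2}
\|\Lambda\|_2^2\le(2\pi)^{2K}\sigma^{5K/2-(2K-1)}\int|\widehat\phi(\xi)|^2\,|\det\mb H(\xi)|^{-1/2}\,d\xi,
\end{equation}
where the norm is taken over $[0,1]^{3K}\times\mathbb R^{\cI}$.

For $j\in\cC$, one has $|\widehat\phi_j|^2\le4$ and $\int|\widehat\phi_j|^2\le2$. For real $a_1\ne0$ and $a_0$, splitting the line at distance $1$ from $-a_0/a_1$ yields
\[
\int|\widehat\phi_j(\xi_j)|^2\,|a_1\xi_j+a_0|^{-1/2}\,d\xi_j\le(4\cdot4+2)\,|a_1|^{-1/2}.
\]
The polynomial \eqref{CB} is affine in each variable. Apply this inequality to the variables in $\cC$ one after another. Each step replaces the polynomial by its derivative in that variable, and the last step leaves the constant $c_{\cC}=\pm1$. Each remaining variable contributes $\int\phi_j^2\le1$. The integral in \eqref{L2} is thus at most $18^K$. Since $72\pi^2<27^2$, it follows that $\|\Lambda\|_2\le(27\sigma^{1/4})^K$.

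The volume of $\mathcal X$ is at most $(8K^2)^{2K}$. By the Cauchy--Schwarz inequality, $|\int_{\mathcal X}\Lambda|\le(216K^2\sigma^{1/4})^K$. Finally, $216K^2\le n^2\le\epsilon^{-1/8}$ and $\sigma^{1/4}=\epsilon^{d/8}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:low} and the Optimal Rate}

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Run the algorithm on the network of Lemma~\ref{l:net}. The additional knowledge allowed in the theorem is the same for all inputs. Fix a node in the first part, and say that the algorithm accepts if this node outputs at least $1-\epsilon$. Stable inputs are accepted with probability at least $1-\eta$, and unstable inputs with probability at most $\eta$.

For $\mb e\in[-\Gamma,\Gamma]^{\cI}$, let $\alpha(\mb e)$ be the acceptance probability when $\mb x,\mb y$ are independent and uniform and $\mb z$ is given by \eqref{B}. This $\mb z$ is a valid input because $3K^2+\sigma\Gamma\le4K^2$. Lemma~\ref{l:cor} gives $|\int\alpha\psi|\ge1/2$.

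Now fix all random bits. The words crossing the cut have at most $2^{128bt}$ possible histories. The behavior of each part is determined by its own input and the words it receives. The accepted inputs with a given history therefore form a product set $\mathcal X\times\mathcal Y$. Applying Lemma~\ref{l:disc} to each history and averaging over the random bits gives
\[
\tfrac12\le2^{128bt}\,\epsilon^{K(d-1)/8}.
\]
The theorem follows, since $d-1\ge n/13$, $K\ge\min\{n/80,\tfrac14\log_2(1/\eta)\}$ and $\log_2(1/\epsilon)>100$.
\end{IEEEproof}

Consider one-bit algorithms that know $n$ and $\delta$ and maintain estimates $\tilde\lambda^i_t$. Let $\kappa(n)$ be the supremum of the numbers $\kappa$ for which some such algorithm satisfies
\[
\lim_{t\to\infty}\ \sup\ \Pr\big\{|\tilde\lambda^i_t-\gac|>2^{-\kappa t}/\delta\big\}=0 .
\]
The inner supremum is over all $n$-node networks satisfying Assumption~\ref{as} and all nodes $i$.

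\begin{corollary}\label{cor}
Let $n\ge100$ be known to the nodes, and let the weights be real.
\begin{enumerate}
\item If $\epsilon\le n^{-16}$, $\epsilon^n\le\eta\le2^{-n}$ and $1\le b\le n\log_2(1/\epsilon)$, then the least worst-case number of rounds for $\epsilon$-accurate estimation with failure probability at most $\eta$ is $\Theta(n^2\log(1/\epsilon)/b)$.
\item The optimal exponent satisfies $1/(68n^2)\le\kappa(n)\le1/(cn^2)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first claim combines Theorem~\ref{th:main}, with $N=n$, and Theorem~\ref{th:low}. For the second, run Algorithm~\ref{alg} repeatedly with $N=n$, doubling $s$ each time. The last run completed by round $t$ has $s\ge t/(68n^2)$, so every $\kappa<1/(68n^2)$ is achieved. Conversely, suppose that $\kappa>0$ is achieved. For large $t$, Theorem~\ref{th:low} applies with $\epsilon=2^{-\kappa t}$ and $\eta=2^{-n}$, and gives $t\ge cn^2\kappa t$.
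\end{IEEEproof}

\begin{remark}
The model of Theorem~\ref{th:low} includes CONGEST, where $b=\Theta(\log n)$. With real weights, $\epsilon=n^{-16}$ and $\eta=2^{-n}$, the CONGEST complexity of the GAC is therefore $\Theta(n^2)$ rounds. The hard networks have bounded diameter, so the cost comes from bandwidth and not from distance.
\end{remark}

\section{Illustrative Examples}\label{s:ex}

In the following two networks, the invariant subspace associated with the GAC has dimension three. They fall outside both scenarios treated in \cite{GPI}, and they can be checked by hand.

\begin{example}
Let $\mb L=\mb I-\mb Q$, with $\mb Q$ from \eqref{Q}, and let $\delta=1$. The GAC is $1$, attained by a triple eigenvalue with a Jordan block of size two. Since $\mb c^\tr\mb Q^2=0$, every link has $r(z)=y_0^*/z+y_1^*/z^2$. Thus $S^*(\gamma)$ equals $x_0^i-x_0^j$ for $\gamma<0$ and vanishes for $\gamma\ge0$. The test \eqref{test} locates this jump at $\mu=0$.
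\end{example}

\begin{example}
Take four nodes indexed modulo $4$, with $w_{i,i-1}=1$ and $w_{i,i-2}=1/2$. The nonzero Laplacian eigenvalues are $2$ and $2\pm\ii$, which are simple but have equal real parts. For $\delta=1/2$, one has $\mb\Pi_\gamma=\mb I$ for $\gamma<0$. The function $S^*$ is the same as in the first example, and its jump corresponds to $\gac=2$.
\end{example}

\section{Conclusions}\label{s:con}

Given a step size and private random bits, the nodes of any synchronous, strongly connected network can estimate its GAC with one-bit broadcasts, without spectral assumptions and without the left eigenvector. For known $n\ge100$ and real weights, the optimal worst-case rate of convergence in probability is $\exp(-\Theta(t/n^2))$, and the QRI algorithm attains it. For unknown $n$, the exponent proved here is smaller by a factor of order $\log^2n$. The optimal number of rounds for constant failure probability, for coarse accuracy, and for weights of bounded bit length is not determined by these results.

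\end{document}
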